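# Lloyd Layers Solve $k$-Means at the Optimal Cross-Attention Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** One transformer layer can execute one step of Lloyd's algorithm, but repeating that step can end arbitrarily far from the optimum. We determine how many layers it takes to solve $k$-means when the $n$ data tokens communicate only through cross-attention with a decoder. On data of polynomial spread, $O(\log n/\log(m/k))$ Lloyd steps at $m\ge k\,\mathrm{polylog}\,n$ adaptively chosen centers determine a $(1+\varepsilon)$-optimal clustering in any dimension, and we prove that this trade-off is tight. We then allow arbitrary learned softmax attention, feed-forward blocks, normalization, sampling heads and unlimited computation in the decoder. Every such circuit of width $S$ and polylogarithmic precision needs depth $\Omega(\log n/\log S)$ to achieve any approximation ratio, even for points on a line and polylogarithmic $k$. Lloyd steps attain this bound. At polylogarithmic width, the depth of clustering is therefore $\Theta(\log n/\log\log n)$.

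## 1 Introduction

Clarkson et al. (2025) built an encoder-decoder transformer whose layers each perform one iteration of Lloyd's algorithm (Lloyd, 1982). They also found that training the architecture gives better clusterings than Lloyd's on Gaussian mixtures. This raises two questions. How close to the global optimum can such layers get? And could better weights get there with far fewer layers?

In their construction, encoder self-attention only lets a token read its own state. All other information passes through the decoder, as it does in induced set attention (Lee et al., 2019), slot attention (Locatello et al., 2020) and the Perceiver (Jaegle et al., 2021). This design allows a layer to run in time linear in $n$. We answer both questions for it, counting the layers that touch the data.

**Contributions.**

- We show that $O(\log n/\log\log n)$ Lloyd steps with $k\,\mathrm{polylog}\,n$ centers determine the cost of *every* clustering up to a factor $1\pm\varepsilon$. With exactly $k$ centers, polylogarithmically many steps suffice (Theorem 2.1).
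- We prove that our trade-off between centers and steps is optimal, even with exact arithmetic (Theorem 2.2).
- We prove an unconditional depth lower bound for softmax cross-attention circuits with an unrestricted decoder (Theorem 2.3). It matches the depth achieved by Lloyd steps, so learning the attention weights can save at most a constant factor in worst-case depth (Corollary 2.4).

## 2 Results

We first treat a Lloyd layer as a query to the data and give matching bounds on the number of queries. We then turn to general attention weights.

**Notation.** Logarithms are in base 2. A data set $X$ is a multiset of $n\ge2$ points in $\mathbb R^d$, and sums count multiplicities. We write
$$\mathrm{cost}(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|^2,$$
and $\mathrm{OPT}$ for its minimum over sets of $k\le n$ centers. For $\Delta\ge1$, the data are *$\Delta$-bounded* if all points have norm at most $\Delta$ and distinct points are at distance at least 1. We assume that $n$ and $\Delta$ are known, and put $L=\log(n\Delta)$.

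A nonempty $A\subseteq X$ has mean $\mu_A$ and *scatter* $V_A=\sum_{x\in A}\|x-\mu_A\|^2$. For $\Delta$-bounded data, $V_A$ is either zero or at least $1/2$. An *$\varepsilon$-coreset* is a weighted subset of $X$ whose cost is within a factor $1\pm\varepsilon$ of $\mathrm{cost}(X,C)$ for every set $C$ of $k$ centers.

### 2.1 Lloyd layers as queries

Append one zero coordinate to each data point. A *Lloyd step with $m$ centers* takes $c_1,\dots,c_m\in\mathbb R^{d+1}$ and assigns each point to its nearest center, breaking ties by index. For each center it returns the number, the sum and the sum of squared norms of the assigned points.

The layer of Clarkson et al., with $m$ decoder tokens, computes this assignment and the cluster means. Their dot-product variant stores $\|x\|^2$ in each token, so the same head can average it. Uniform attention over the one-hot assignments gives the counts.

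A *controller* chooses the centers of each step from the earlier replies. It has no other access to the data. Lloyd's algorithm is the controller that resubmits the means it has just received.

### 2.2 A few Lloyd steps determine the global optimum

**Theorem 2.1.** *There is an absolute constant $c_0$ with the following property. For every $\varepsilon\in(0,1/2]$, a randomized controller outputs an $\varepsilon$-coreset of any $\Delta$-bounded data set, with probability at least $0.9$, using*

1. *$O\big(1+L/\log(m/k)\big)$ Lloyd steps with $m$ centers, for any $m\ge k(L/\varepsilon)^{c_0}$; or*
2. *$(L/\varepsilon)^{c_0}$ Lloyd steps with $m=k$ centers, provided $k\ge c_0L$.*

*The controller performs $\mathrm{poly}(m,d,L,1/\varepsilon)$ arithmetic operations.*

Optimizing on the coreset gives a $(1+O(\varepsilon))$-approximation. Running a polynomial-time approximation algorithm on it preserves that algorithm's ratio up to the same factor. Neither bound on the number of steps depends on $d$.

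The controller grows a tree by cutting clusters along random directions, and expands only $O(k)$ nodes per level. It ranks nodes by their cost with respect to the means of *all their ancestors*. The key fact is that a point separated from its optimal center is already served well by one of these means. The tree therefore yields a partition whose scatter is moderately close to $\mathrm{OPT}$. A single batch of importance samples, located by parallel search, then gives the coreset. The proof is in Appendices A to C.

### 2.3 The trade-off is tight

**Theorem 2.2.** *Let $n$ be sufficiently large, $\log n\le k\le\sqrt n$ and $m\ge k$. Put*
$$D=\left\lfloor\frac{\log n}{8\log\big((m/k)\log n\big)}\right\rfloor .$$
*There is a distribution over $n^2$-bounded data sets on the line, all with $\mathrm{OPT}=0$, such that any controller that finds $k$ centers of cost less than $n$ with probability at least $0.1$ needs at least $D/20-1$ Lloyd steps with $m$ centers.*

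For $m\ge k\,\mathrm{polylog}\,n$, this matches Theorem 2.1. Up to a constant factor, the same number of steps is necessary for any finite ratio and sufficient for the ratio $1+\varepsilon$.

The hard inputs hide clusters in nested intervals. Two decoy clusters per level make the statistics of each interval independent of what it hides. The proof is in Appendix D.

### 2.4 Learned attention cannot be shallower

We now let the decoder choose the encoder's weights freely and adaptively.

**Definition 2.1.** In a *cross-attention circuit of width $S$ and precision $p$*, each data token holds at most $S$ real coordinates, initially those of its point. A controller, which is an arbitrary randomized function of the earlier replies, chooses each step from two kinds.

- In a *local step*, the same update is applied to every token. Each new coordinate is one of the following functions of the old coordinates $u_a$:
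  - an affine combination with coefficients of magnitude at most $2^p$;
  - a ReLU of one coordinate, or a product of two;
  - an entry of the softmax of some of the coordinates;
  - a normalizer $(\nu+\sum_{a\in J}u_a^2)^{-1/2}$ with $\nu\ge2^{-p}$.
- In a *pooling step*, the controller names up to $S$ pairs $(a,v)$ of coordinates. For each pair it receives
$$\frac{\sum_{x\in X}e^{u_a(x)}u_v(x)}{\sum_{x\in X}e^{u_a(x)}}$$
up to an arbitrary additive error of at most $2^{-p}$. It may also request up to $S$ independent data points, each drawn with probability proportional to $e^{u_a(x)}$ for a coordinate $a$ of its choice.

All coordinates must have magnitude at most $2^p$ whenever $\|x\|\le\Delta$. After the last step, the controller outputs centers.

With the decoder tokens fixed, attention from a data token to the decoder is an affine map, a softmax and another affine map. This holds for both dot-product and Euclidean scores. So a layer with cross-attention in both directions, residual connections, normalization and a feed-forward block takes $O(1)$ steps. Sampling covers hard Gumbel attention and initialization at random data points.

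**Theorem 2.3.** *Let $n$ be sufficiently large, let $p\ge2\log n$ be an integer, and suppose that*
$$p\log^2n\le k\le S,\qquad 8T+10\le\frac{\log n}{\log S}.$$
*There is a distribution over $n^2$-bounded data sets on the line, all with $\mathrm{OPT}=0$, with the following property. For every $T$-step cross-attention circuit of width $S$ and precision $p$, there are permitted replies under which its output has cost at least $n$ with probability at least $0.9$. This holds even if the circuit outputs $S$ centers.*

The proof, in Appendix E, maintains an interval on which every token coordinate is extremely close to a low-degree polynomial. One step forces the interval to shrink by only a factor $\mathrm{poly}(S)$. Decoys fix the low-degree moments of the data inside it, and two heavy clusters beside it keep sharp attention from focusing on it.

The bound also applies to a fixed transformer of this form evaluated in exact arithmetic. Suppose it has ReLU feed-forward blocks, and its weights and inverse normalization constants are at most $2^{\mathrm{polylog}\,n}$. Over $\log n$ layers, its activations and its sensitivity to the replies are then at most $2^{\mathrm{polylog}\,n}$. For a suitable $p=\mathrm{polylog}\,n$, the permitted errors move its output by less than 1, whereas the proof leaves a data point at distance $S^2\sqrt n$ from every center.

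**Corollary 2.4.** *Fix $\varepsilon>0$. There is a constant $c_1$ such that the following holds for $p=\lceil c_1\log^2n\rceil$, $k\ge p\log^2n$ and $(kd)^{c_1}\le S\le n$. Consider cross-attention circuits of width $S$ and precision $p$ that, on every $n^2$-bounded input, output $k$ centers of cost at most $(1+\varepsilon)\mathrm{OPT}+1$ with probability at least $0.8$. The least number of steps of such a circuit is*
$$\Theta\!\left(\frac{\log n}{\log S}\right).$$
*This order is attained by a circuit that only simulates Lloyd steps.*

## 3 Discussion

Clarkson et al. (2025) show how to simulate Lloyd's algorithm. Park et al. (2026) reduce the embedding size of that simulation and study its training. Our results concern the quality of the final clustering, and they bound the depth from both sides.

The closest earlier bound is for $k$-means$\|$ (Bahmani et al., 2012). Rozhoň (2020) proved that this algorithm reaches a constant ratio in $O(\log n/\log\log n)$ sampling rounds, and that this is tight for it. Theorem 2.3 gives a lower bound of the same order for every circuit of polylogarithmic width, whichever scores it computes and samples from. Theorem 2.1 reaches that round count without being given any samples.

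Unconditional lower bounds for multi-layer transformers usually come from communication complexity (Sanford et al., 2024; Chen et al., 2024). Limited communication cannot explain Theorem 2.3. If tokens may apply arbitrary hash functions, a single sketch of size $\tilde O(k\,\mathrm{poly}(d,L))$ already yields a coreset (Hu et al., 2018). The obstacle is that standard components resolve only a limited range of scales per layer. Free communication among the data points also changes the picture: a constant ratio is achievable in a constant number of massively parallel rounds (Czumaj et al., 2026).

Several ingredients are borrowed. Our tree is a random projection tree (Dasgupta and Freund, 2008), and its analysis lets centers spill across nearby cuts, as queries do in Dasgupta and Sinha (2013). Lemma C.1 adapts the importance sampling arguments of Feldman and Langberg (2011) and Huang and Vishnoi (2020). The lower bounds draw on resisting oracles (Nemirovski and Yudin, 1983), moment matching (Diakonikolas et al., 2017) and the counting of linear pieces in networks (Telgarsky, 2016). The palindromic polynomial in Lemma E.1 is a classical device from quadrature on the unit circle.

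**Limitations.** We count only the layers that access the data, and we do not implement the controller as a small transformer. Its polylogarithmic factors are large, and it uses one spare coordinate. With exactly $k$ centers, a gap remains between $\log n/\log\log n$ and $\mathrm{polylog}\,n$ steps. Theorem 2.3 does not cover self-attention between different data points, positional encodings or periodic activations. All results are worst-case, and none says which weights training finds.

## 4 Conclusion

Lloyd's algorithm can be far from optimal, but its layer is a sufficient way to read the data. With suitably chosen centers, a sublogarithmic number of these layers determines a near-optimal clustering. In the range of Corollary 2.4, no choice of cross-attention weights improves on that depth by more than a constant factor.

# Appendix

## A Nested Partitions as Lloyd Steps

**Definition A.1.** A *split* is a finite list of affine functions. It sends a point to the index of the largest one. A *nested partition* is a rooted tree with a split at each internal node. It has *margin* $\kappa$ if, at every split on the path of every data point, the largest function exceeds the others by at least $\kappa$.

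We use two kinds of split.

- A *slab split* has a direction $g$ and thresholds $\tau_1<\dots<\tau_b$. Its functions are $\sum_{i\le\ell}(\langle g,x\rangle-\tau_i)$ for $0\le\ell\le b$. Its margin at $x$ is the distance from $\langle g,x\rangle$ to the nearest threshold.
- An *anchor split* minimizes $\|x-\mu_a\|^2+b_a$ over a list of pairs $(\mu_a,b_a)$. The common term $\|x\|^2$ cancels, so this is a split.

**Lemma A.1.** *Suppose a nested partition has at most $m$ leaves and a known margin $\kappa>0$. Then one Lloyd step with $m$ centers returns the statistics of all its leaves.*

*Proof.* Let $U\ge\kappa$ bound the magnitudes of all its affine functions on the ball of radius $\Delta$, and put $\eta=\kappa/(8U)$. For a leaf $\lambda$, let $a_{\lambda,j}$ be the function selected by the path to $\lambda$ at depth $j$. Set $A_\lambda=\sum_j\eta^ja_{\lambda,j}$.

Suppose that $x$ reaches $\lambda$, and that the path to $\lambda'$ first differs at depth $j$. Then
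$$A_\lambda(x)-A_{\lambda'}(x)\ge\eta^j\Big(\kappa-2U\sum_{i\ge1}\eta^i\Big)\ge\eta^j\kappa/2. \tag{1}$$
Write $A_\lambda(x)=2\langle c_\lambda,x\rangle+\beta_\lambda$. For a large common constant $K$, choose $h_\lambda$ with $\|c_\lambda\|^2+h_\lambda^2=K-\beta_\lambda$. The squared distance from $(x,0)$ to $(c_\lambda,h_\lambda)$ is then $\|x\|^2+K-A_\lambda(x)$, so the nearest center identifies the leaf. Any unused centers can be placed far away. ∎

In Appendices B and C we analyze a controller that queries nested partitions directly. We check their margins at the end.

## B Finding a Coarse Partition

Fix an integer $B\ge4$ and put $H=\lceil2\log(100n^2\Delta^2)/\log B\rceil$. We identify a tree node $v$ with its set of data points, and write $\sigma_v^2=V_v/|v|$. One query gives the statistics of the root. If its scatter is zero, its mean with weight $n$ is an exact coreset.

**Algorithm 1.** Start with the root active. For $t=1,\dots,H$:

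1. Draw $g_t\sim N(0,I_d)$ and $u_t$ uniform in $[0,1]$. Cut each active node $v$ at the thresholds
$$\langle g_t,x-\mu_v\rangle=(\ell+u_t)\sigma_v/B,\qquad \ell=-B^2-1,\dots,B^2.$$
There are at most $3B^2$ slabs. The nonempty ones are the children of $v$.
2. Query the current tree, refining each leaf by the anchor split with the pairs $(\mu_a,b_a)$ of its proper ancestors $a$. The root has $b_a=0$.
3. For each new child $v$, draw $b_v$ uniformly from $[0,1/(8nH)]$. Compute from the reply its statistics and its *residual*
$$\rho(v)=b_v+\sum_{x\in v}\ \min_{a\text{ a proper ancestor of }v}\big(\|x-\mu_a\|^2+b_a\big).$$
4. Among the new children with positive scatter, make the $600k$ of largest residual active, or all of them if there are fewer. The other children become permanent leaves.

The nonempty parts of the last query are the *cells*. There are at most $1800kB^2H^2$ of them.

**Lemma B.1.** *With probability at least $0.99$, every node at depth $H$ has zero scatter.*

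*Proof.* Let $\Psi(v)=|v|V_v=|v|^2\sigma_v^2$. This equals the sum of $\|x-y\|^2$ over unordered pairs in $v$. Condition on the past, and consider cutting an active node $v$.

Distinct points $x,y$ share a bounded slab only if $|\langle g_t,x-y\rangle|\le\sigma_v/B$. This has probability at most $\sigma_v/(B\|x-y\|)$. By Cauchy-Schwarz, the expected total of $\Psi$ over bounded slabs is at most
$$\frac{\sigma_v}{B}\sum_{\{x,y\}}\|x-y\|\le\frac{\sigma_v}{B}\,|v|\sqrt{\Psi(v)}=\frac{\Psi(v)}B.$$
A point in an unbounded slab has $|\langle g_t,x-\mu_v\rangle|\ge B\sigma_v$. By Chebyshev's inequality, the expected number of such points is at most $|v|/B^2$. Each child has scatter at most $V_v$, so these slabs contribute at most $\Psi(v)/B^2$.

The expected total of $\Psi$ therefore falls by a factor of at least $B/2\ge\sqrt B$ per level. It starts at most $n^2\Delta^2$, so at depth $H$ it is at most $0.01$. A node with positive scatter has $\Psi\ge1$, and Markov's inequality finishes the proof. ∎

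**Lemma B.2.** *With probability at least $0.97$, the cells have total scatter $V\le\alpha\,\mathrm{OPT}$, where $\alpha=O(B^4H^4)$.*

*Proof.* Fix $k$ optimal centers, and let $c(x)$ be the one serving $x$. Put $\delta=1/(3B^2H)$.

Say that every optimal center *visits* the root. If $c$ visits a node $v$ that is cut in round $t$, it also visits each child whose slab meets the interval
$$\big[\langle g_t,c-\mu_v\rangle-\delta\|c-\mu_v\|,\ \langle g_t,c-\mu_v\rangle+\delta\|c-\mu_v\|\big].$$

*Few nodes are visited.* Each threshold lies in this interval with probability at most $\delta$. This follows from the Gaussian density bound if $c\ne\mu_v$, and from the randomness of $u_t$ otherwise. The expected number of children visited by $c$ is thus at most $1+3B^2\delta=1+1/H$.

Let $N_t$ count the visits at depth $t$. Then $N_t(1+1/H)^{-t}$ is a nonnegative supermartingale starting at $k$. By the maximal inequality, with probability at least $0.99$ there are at most $100ek\le300k$ visited nodes at every depth.

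*Unvisited nodes have small residual.* Suppose that $x\in v$ and $c(x)$ does not visit $v$. Let $a$ be the last ancestor of $v$ that it visits, and let $t$ be the round in which $a$ was cut. Then
$$|\langle g_t,x-c(x)\rangle|\ge\delta\|c(x)-\mu_a\|.$$
Consequently,
$$\|x-\mu_a\|^2\le e_x:=2\|x-c(x)\|^2+2\delta^{-2}\sum_{j=1}^H\langle g_j,x-c(x)\rangle^2 .$$
The sum $Z=\sum_xe_x$ has expectation $(2+2H\delta^{-2})\mathrm{OPT}$. So $Z\le400H\delta^{-2}\mathrm{OPT}$ with probability at least $0.99$. The nodes at one depth are disjoint. Including the offsets $b_a$ and $b_v$, the unvisited ones have total residual at most $Z+1/(4H)$.

*Charging the permanent leaves.* Fix a depth at which some node of positive scatter becomes a permanent leaf. Then $600k$ nodes at that depth are active, and at least $300k$ of them are unvisited. Match each visited permanent leaf of positive scatter to a different unvisited active node. The residual of that node is at least as large.

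Hence the permanent leaves of positive scatter at this depth have total residual at most $Z+1/(4H)$. A leaf's residual bounds the total scatter of its cells, because a mean minimizes squared distance. Summing over depths and using Lemma B.1 gives $V\le HZ+1/4$. Since $V$ is zero or at least $1/2$, we obtain
$$V\le2HZ\le800H^2\delta^{-2}\,\mathrm{OPT}.\qquad∎$$

## C From the Partition to a Coreset

Suppose there are $M\le n$ cells, of total scatter $V\le\alpha\,\mathrm{OPT}$ with $\alpha\ge1$. For $x$ in a cell $A$, put $z_x=\mu_A$, $r_x=\|x-z_x\|$ and
$$\pi(x)=\frac{r_x^2}{2V}+\frac1{2M|A|}.$$
If $V=0$, take $\pi(x)=1/(M|A|)$ instead.

We use three published results.

- **Terminal embeddings** (Narayanan and Nelson, 2019). For a set $Y$ of $N\ge2$ points in $\mathbb R^d$, there is a map $\phi:\mathbb R^d\to\mathbb R^t$ with $t=O(\varepsilon^{-2}\log N)$ such that $\|y-c\|\le\|\phi(y)-\phi(c)\|\le(1+\varepsilon)\|y-c\|$ for all $y\in Y$ and $c\in\mathbb R^d$.
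- **VC dimension** (Goldberg and Jerrum, 1995). A class with $w$ real parameters, whose membership test is a Boolean formula in $q$ polynomial inequalities of bounded degree, has VC dimension $O(w\log(2q))$.
- **Uniform convergence** (Li et al., 2001). For a class of $[-1,1]$-valued functions of pseudo-dimension at most $v\ge1$, $O(v/\gamma^2)$ independent samples estimate all expectations to within $\gamma$ with probability $0.99$.

**Lemma C.1.** *Draw*
$$s=\Theta\big(M\alpha^2\varepsilon^{-2}\log n+k\alpha^4\varepsilon^{-6}\log^2n\big)$$
*independent points from $\pi$, with a sufficiently large implied constant. Give a drawn point $x$ the weight $1/(s\pi(x))$. With probability at least $0.98$, the result is an $O(\varepsilon)$-coreset.*

*Proof.* For a function $h$ on $X$, write $\Sigma h$ for its sum and $\hat\Sigma h$ for its weighted sum over the sample. Put $\theta=\varepsilon/\alpha$. Let $\phi$ be a terminal embedding for the data points and cell means. For a set $C$ of $k$ centers, define
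$$F(x)=\min_{c\in C}\|\phi(x)-\phi(c)\|^2,\qquad G(x)=\min_{c\in C}\|\phi(z_x)-\phi(c)\|^2 .$$
Then $\Sigma F\ge\mathrm{OPT}$ and $|\sqrt{F(x)}-\sqrt{G(x)}|\le2r_x$. It follows that
$$\Sigma G\le2\Sigma F+8V\le10\alpha\,\Sigma F,\qquad |F(x)-G(x)|\le\theta G(x)+8r_x^2/\theta .$$
Let $f(x)$ be $F(x)-G(x)$ clipped to $[-8r_x^2/\theta,\,8r_x^2/\theta]$. Then $|F-G-f|\le\theta G$.

We have $\pi(x)\ge1/(2M|A|)$ on each cell $A$. By a Chernoff bound, with probability $0.99$ every cell receives total weight $(1\pm\theta)|A|$. Since $G$ is constant on cells, this gives $|\hat\Sigma G-\Sigma G|\le\theta\Sigma G$ for all $C$.

Next, $|f/\pi|\le16V/\theta\le16\alpha^2\mathrm{OPT}/\varepsilon$. Comparing $f(x)/\pi(x)$ with a threshold is a Boolean formula in $O(k^2)$ quadratic inequalities in the $kt$ coordinates of $\phi(C)$. So the functions $f/\pi$ have pseudo-dimension $O(k\varepsilon^{-2}\log^2n)$. With probability $0.99$, therefore, $|\hat\Sigma f-\Sigma f|\le\varepsilon\,\mathrm{OPT}$ for all $C$.

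On these two events,
$$|\hat\Sigma F-\Sigma F|\le\theta\Sigma G+\varepsilon\,\mathrm{OPT}+\theta\Sigma G+\theta\hat\Sigma G\le41\varepsilon\,\Sigma F .$$
Finally, $F(x)$ is within a factor $(1+\varepsilon)^2$ of the true cost of $x$. ∎

*Proof of Theorem 2.1.* Run Algorithm 1. We show how to draw the sample of Lemma C.1 with $O(H)$ further queries.

*Sampling.* Draw $g\sim N(0,I_d)$ and put $\zeta=1/(100n^2)$. With probability at least $0.98$, all projections $\langle g,x\rangle$ have magnitude at most $10n\Delta$, and those of distinct points differ by more than $\zeta$. Take a uniformly shifted grid of spacing $\zeta$. Cover the range of the projections by a grid interval of length $B^{H'}\zeta$, where $H'=O(H)$.

Each of $s$ independent searches first picks a cell according to its $\pi$-mass. In each of $H'$ rounds, it divides its current interval into $B$ equal parts. It then picks one part, with probability proportional to the $\pi$-mass of the points of its cell that project there. These masses are computable from the three statistics. At the end, the selected set consists of copies of one data point, which is its mean. That point has distribution $\pi$.

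One nested partition serves all the searches in a round. Below each leaf of the tree, place a slab split containing the thresholds of that leaf's searches. Below each slab, place the leaf's anchor split. Since $H=O(L)$, the number of leaves is
$$O\big((kB^2H+sB)H\big)=O\big(kB^{17}L^{19}\varepsilon^{-6}\big). \tag{2}$$

*Margins.* Apart from tests for empty sets and zero scatter, the procedure depends on four kinds of comparison:

- a projected data point against a threshold;
- two values $\|x-\mu_a\|^2+b_a$;
- two residuals at the same depth;
- a search's uniform random number against a cumulative probability.

Put $\Gamma=n\Delta Bs$. There are $\Gamma^{O(1)}$ comparisons. In each, the difference contains a fresh uniform variable whose range has length at least $\Gamma^{-O(1)}$. These are, respectively, the threshold shift, the deeper ancestor's offset, a new child's offset and the random number itself. For the first kind we use $\sigma_v^2\ge1/(2n)$.

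By a union bound, there is $\kappa=\Gamma^{-O(1)}$ such that all differences have magnitude at least $\kappa$ with probability $0.99$. Lemma A.1 then turns every query into a Lloyd step. The total failure probability is at most $0.08$. Rescaling $\varepsilon$ by a constant gives an $\varepsilon$-coreset.

*Part 1.* Take $B=\min\{\lfloor(m/k)^{1/34}\rfloor,\lceil4n\Delta\rceil\}$. For large $c_0$, we have $B\ge4$ and (2) is at most $m$. The number of steps is $O(H)=O(1+L/\log(m/k))$.

*Part 2.* Take $B=4$ and answer each query in batches of leaves. For one batch, keep only the splits on the paths to its leaves. In each slab split, keep only the thresholds that bound a child on one of these paths. Each leaf of the batch adds at most $3H+2$ leaves to the pruned partition. So $k$ centers handle $\Omega(k/H)$ leaves at once, and by (2) the number of steps is $(L/\varepsilon)^{O(1)}$. ∎

## D The Lower Bound for Lloyd Steps

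*Proof of Theorem 2.2.* We may assume $D\ge1$. Put $G=\lfloor(k-1)/(2D+2)\rfloor$ and $B=\lceil2m/G\rceil$. For large $n$, we have $G\ge k/(8D)$ and $4B\le((m/k)\log n)^2$. Hence $(4B)^D\le n^{1/4}$.

*Construction.* Place $G$ independent gadgets side by side. Each has nested intervals $I_0\supset\dots\supset I_D$, where $I_D$ has half-length $2\sqrt n$. In coordinates where $I_t=[-1,1]$, choose $I_{t+1}$ uniformly from $B$ equal parts of $[-1/4,1/4]$.

We fill the intervals from the inside out, so that the points of $I_t$ have mean $0$ and second moment $1/4$ in these coordinates. Put two points at $\pm1/2$ in $I_D$. Now suppose that $I_{t+1}$ holds $N$ points, and has center $y$ and half-length $h$ in the coordinates of $I_t$. Add $N$ copies of each of the two *decoys*
$$-\frac y2\pm\sqrt{\frac38-\frac{3y^2}4-\frac{h^2}8}.$$
The inner points have mean $y$ and second moment $y^2+h^2/4$, so the $3N$ points have the required moments. The decoys have absolute value between $0.4$ and $0.8$, and depend only on $I_t$ and $I_{t+1}$.

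The gadgets have $2G3^D\le n$ points in all. Pad to $n$ points with copies of one fixed point outside them. There are at most $k$ distinct locations, so $\mathrm{OPT}=0$. The gadgets have total length at most $4n^{5/4}$, and the data are $n^2$-bounded.

*Revealing the intervals.* Fix the controller's randomness. A Lloyd step cuts the line into intervals with at most $m$ breakpoints. After each query, reveal the next interval of every unfinished gadget. Continue revealing in that gadget while the last revealed interval has a breakpoint in its interior and is not $I_D$.

The reply is determined by what has been revealed. Indeed, the undetermined points of each gadget all go to one center, and their count, sum and sum of squares are fixed. The unrevealed choices therefore remain uniform and independent.

If $I_\ell$ is the last revealed interval, a fixed breakpoint lies in the interior of $I_{\ell+j}$ with probability at most $B^{-j}$. So the expected number of intervals revealed by one query is at most
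$$G+m\sum_{j\ge1}B^{-j}\le G+2m/B\le2G .$$

Treat the output centers as the breakpoints of one more query. If their cost is less than $n$, the interior of every $I_D$ contains a center, and all $GD$ random intervals are revealed. By Markov's inequality, after $T$ steps this has probability at most $2(T+1)/D$. ∎

## E The Lower Bound for General Attention

### E.1 The hard inputs

Put $D=4p(T+1)$, $B=S^8$ and $W=S^3$. The hypotheses of Theorem 2.3 give $T<D\le S\le2^p$, and $S\ge\log n$ is large.

**Lemma E.1.** *For any reals $s_1,\dots,s_{D-1}$ of magnitude at most $3/W$, there are angles $\theta_1,\dots,\theta_D$ such that*
$$\Big|\theta_j-\frac{(j-1/2)\pi}{D}\Big|\le\frac1{10D},\qquad\sum_{j=1}^D\cos(r\theta_j)=s_r\quad(1\le r<D).$$

*Proof.* Let $Q$ be the Taylor polynomial of degree $D-1$ of $\exp(-\sum_{r<D}2s_rz^r/r)$. On the unit circle, $|Q-1|\le e^{6D/W}-1<0.09$. Put $R(z)=Q(z)+z^{2D}Q(1/z)$. Then
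$$\tfrac12e^{-iD\theta}R(e^{i\theta})=\mathrm{Re}\big(e^{-iD\theta}Q(e^{i\theta})\big)$$
is within $0.09$ of $\cos(D\theta)$. Since $\sin(0.1)>0.09$, it has a zero $\theta_j$ in each of the stated intervals.

The numbers $e^{\pm i\theta_j}$ are all $2D$ roots of $R$, and $R(0)=1$. Hence, near zero,
$$\ln R(z)=-\sum_{r\ge1}\frac{2z^r}{r}\sum_j\cos(r\theta_j).$$
As $R$ and $Q$ agree below degree $D$, comparing coefficients proves the claim. ∎

For $0\le t\le T+1$, put $h_t=S^2\sqrt n\,B^{T+1-t}$. Let $y_0=0$, and draw $y_{t+1}$ uniformly within distance $h_t/(4D)$ of $y_t$. Write $I_t=[y_t-h_t,y_t+h_t]$.

Let $\chi_r$ be the Chebyshev polynomial with $\chi_r(\cos\theta)=\cos(r\theta)$. Call a multiset in $I_t$ *balanced* if
$$\sum_x\chi_r\big((x-y_t)/h_t\big)=0\qquad(1\le r<D).$$
For a balanced multiset, the sum of any polynomial of degree less than $D$ depends only on $I_t$ and the number of points.

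We build balanced multisets $X_t\subset I_t$, of deterministic sizes $N_t$, from the inside out. Let $X_{T+1}$ consist of the $D$ points $y_{T+1}+h_{T+1}\cos((j-1/2)\pi/D)$. Form $X_t$ from $X_{t+1}$ by adding:

- two *guards* at $y_{t+1}\pm4h_{t+1}$, each with multiplicity $WN_{t+1}$;
- $D$ *decoys* at $y_t+h_t\cos\theta_j$, each with multiplicity $W^2N_{t+1}$.

The guards and $X_{t+1}$ contribute at most $3WN_{t+1}$ in absolute value to each Chebyshev sum. So Lemma E.1 supplies angles that make $X_t$ balanced.

Since $D$ is even, the decoys are at distance at least $0.9h_t/D$ from $y_t$. They are at least $h_t/D^2$ apart. The guards and $I_{t+1}$ lie within $h_t/(2D)$ of $y_t$. Also $N_0\le S^{8T+9}\le n$ and $h_0\le n^{3/2}$.

Obtain $X$ by padding $X_0$ to $n$ points with copies of $2h_0$. Then $X$ is $n^2$-bounded and $X\cap I_t=X_t$. It has at most $(T+2)(D+2)\le k$ distinct locations, so $\mathrm{OPT}=0$. Because $X_{t+1}$ is balanced, the decoys of $X_t$ depend only on $y_t$ and $y_{t+1}$. This gives the property we need:

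$(\ast)$ *The values $y_0,\dots,y_t$ determine all data points outside $I_t$, and the sum over $X\cap I_t$ of every polynomial of degree less than $D$.*

### E.2 Proof of Theorem 2.3

We define an ideal run of the circuit, in which samples requested at step $t$ are conditioned to lie outside $I_t$. Unless a failure event occurs, the run maintains two properties after step $t$.

1. The replies so far were generated from $y_0,\dots,y_t$ and independent randomness.
2. On $I_t$, each token coordinate $u_a$ is within $\delta_t=2^{4pt-D}$ of a real polynomial $P_a$ of degree less than $D$, determined by the same information.

Both hold at $t=0$. Note that $\delta_t\le2^{-4p}$ for $t\le T$.

**Avoiding roots.** Suppose the controller has chosen step $t+1$. Consider the polynomials $P_a$, $P_a'$ and $P_a-P_b$, together with $\nu+\sum_{a\in J}P_a^2$ for each requested normalizer. The nonzero ones have degree at most $2S$, and at most $4S^3$ complex roots in all.

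Write $y=y_{t+1}$ and $h=h_{t+1}$. By property 1, $y$ is still uniform on an interval of length at least $Bh/(2S)$. Declare failure if it is within $160S^2h$ of one of these roots. This has probability at most $2560S^6/B=O(S^{-2})$. Otherwise, factoring any listed polynomial $P$ gives
$$|P(z)-P(y)|\le\omega|P(y)|\quad\text{for complex }|z-y|\le4h,\qquad\omega=\frac1{10S}. \tag{3}$$

We will also use Cauchy's estimate. If a function is analytic and bounded by $A$ on the disc $|z-y|\le2h$, its Taylor polynomial of degree $D-1$ approximates it on $I_{t+1}$ to within $2A\,2^{-D}$.

**Local steps.** Apply the requested operation to the polynomials $P_a$.

- An affine combination is again a polynomial of degree less than $D$.
- By (3), $P_a$ has constant sign on $I_{t+1}$. Its ReLU there is $P_a$ or zero.
- By (3), products and normalizers are analytic on the disc and bounded by $2^{2p+4}$.
- For a softmax, let $a$ maximize $P_a(y)$ among its inputs. Put $Q_b=P_b-P_a$ and $q_b=-Q_b(y)\ge0$. By (3), on the disc we have $\mathrm{Re}\,Q_b\le-(1-\omega)q_b$ and $|\mathrm{Im}\,Q_b|\le\omega q_b$. If $\omega q_b\le1$, then $e^{Q_b}$ has positive real part. Otherwise $|e^{Q_b}|\le1/(2S)$. Since $Q_a=0$, the sum $\sum_be^{Q_b}$ has real part at least $1/2$. So every softmax entry is analytic on the disc and bounded by 2.

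In each case, the result is within $2^{3p-D}$ of a polynomial of degree less than $D$ on $I_{t+1}$. Each operation is also $2^{3p}$-Lipschitz in the maximum norm on inputs bounded by $2^{p+1}$. The new error is therefore at most $2^{3p}(\delta_t+2^{-D})\le\delta_{t+1}$.

**Pooling steps.** The coordinates do not change, so property 2 persists. Put $\delta=2^{-4p}$ and $N=N_{t+1}$, and consider a pair $(a,v)$.

Let $g$ be the guard $y\pm4h$ on the side toward which $P_a$ increases, or either guard if $P_a$ is constant. Applying (3) to $P_a'$ gives, for $|z-y|\le2h$,
$$|P_a(z)-P_a(y)|\le2h(1+\omega)|P_a'(y)|\le4h(1-\omega)|P_a'(y)|\le P_a(g)-P_a(y).$$
Hence
$$\big|e^{P_a(z)-P_a(g)}\big|\le1\qquad\text{for }|z-y|\le2h. \tag{4}$$

Multiply the numerator and denominator of the pooled value by $e^{-P_a(g)}$. By (4), property 2 and Cauchy's estimate, the following hold on $I_{t+1}$:

- the summand of the denominator is within $4\delta$ of a polynomial of degree less than $D$;
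- the summand of the numerator is within $2^{p+4}\delta$ of such a polynomial.

Replace the summands by these polynomials on $X\cap I_{t+1}$, and reply with the resulting ratio. By $(\ast)$, this reply needs no information about the data beyond $y_0,\dots,y_{t+1}$.

The guard $g$ alone contributes at least $WNe^{-\delta}\ge2N$ to the denominator, so the modified denominator is at least $N$. The true ratio has magnitude at most $2^p$. The reply's error is thus at most
$$2^{p+4}\delta+2^p\cdot4\delta\le2^{-p},$$
which is permitted. By $(\ast)$, the conditioned samples also need only $y_0,\dots,y_{t+1}$. So property 1 persists.

**Comparison with the true run.** By (4), an unconditioned sample lands in $I_{t+1}$ with probability at most $Ne^{\delta}/(WNe^{-\delta})\le2/W$. The true and ideal runs can therefore be coupled so that all their samples agree, except with probability $2ST/W=O(1/S)$. In the true run we give the replies above until a failure or disagreement occurs, and exact replies afterwards. The total probability of failure is also $O(1/S)$.

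Given the ideal run and $y_0,\dots,y_T$, the point $y_{T+1}$ is still uniform. It lies within $2h_{T+1}$ of one of the $S$ output centers with probability at most $8SD/B$. Otherwise, every point of $X_{T+1}$ is at distance at least $h_{T+1}=S^2\sqrt n$ from all the centers. Thus the output has cost at least $n$ with probability $1-O(1/S)\ge0.9$. ∎

### E.3 Proof of Corollary 2.4

For the lower bound, place the inputs of Theorem 2.3 on a coordinate axis, and note that at least one step is always needed.

For the upper bound, use the controller of Theorem 2.1 with $m=\Theta(S/d)$ and accuracy $\varepsilon/3$, where we may assume $\varepsilon\le1$. For large $c_1$, we have $m/k\ge\sqrt S$ and the hypothesis of part 1 holds. The controller therefore makes $O(\log n/\log S)$ queries.

Since $d,m\le n$, the proof of Theorem 2.1 gives $\kappa=n^{-O(1)}$. With probability $1-o(1)$, all the Gaussian directions have norm at most $n$, so $U=n^{O(1)}$ in Lemma A.1. The partitions have depth $O(\log n)$. By (1), the correct leaf's score then wins by $2^{-O(\log^2n)}$.

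Multiply the scores by a suitable factor $2^{O(\log^2n)}$ and apply a softmax. This gives each point's one-hot assignment to within $2^{-\log^2n}$. Multiply the assignment by $1$, by the coordinates of $x$ and by $\|x\|^2$, and pool with zero scores. This takes $O(1)$ steps and width $O(md)\le S$, and it fits in precision $p$ when $c_1$ is large. It recovers the counts exactly after rounding, and the other statistics to within $2^{-\Omega(\log^2n)}$.

These errors do not change any decision. Suppose all earlier decisions agree with the exact run. Then the queried sets are identical. The controller's means, thresholds, residuals and probabilities are computed directly from their statistics, using only square roots and divisions of quantities that are at least $n^{-O(1)}$. They are therefore accurate to $2^{-\Omega(\log^2n)}$. This is far below both the margin $\kappa$ and the gap of $1/2$ in the test for zero scatter, so the next decisions agree too.

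The circuit thus obtains the same coreset, with points and weights accurate to $2^{-\Omega(\log^2n)}$. An optimal solution for this weighted set has cost at most $(1+\varepsilon)\mathrm{OPT}+1$ on $X$. ∎
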